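# How Many Facets Does an Integrator Reach Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the reach set of a chain of $d$ integrators, started from a point and driven by one interval-valued input. We measure an over-approximation by its *inflation factor*: how much the input range must be widened before every state in the over-approximation becomes reachable. We prove that the best polytope with $N$ facets has inflation factor $(1+o(1))\sqrt{2\log d/\log\log N}$ as $d\to\infty$, provided that $\log\log N=o(\log d)$ and $N\ge C_0d$ for an absolute constant $C_0$. Any fixed factor below the golden ratio requires exponentially many facets. In contrast, the best intersection of $N$ ellipsoids has factor of order $\max\{1,\sqrt{d/N}\}$. The lower bounds apply to every algorithm that returns such sets.

## I. Introduction

Integrator chains are a standard test for reach set algorithms. Haddad and Halder [1] found the boundary, volume and diameter of their reach sets, and used the last two to score existing toolboxes. Such a score records the error of one algorithm. It does not reveal how much of that error is forced by the shapes the algorithm may return, such as intersections of halfspaces [2] or of ellipsoids [3].

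This paper determines the forced error in high dimension. We ask three questions.

- **Q1.** How conservative must a polytope with $N$ facets be (Section IV-A)?
- **Q2.** Can that limit be attained (Section IV-B)?
- **Q3.** Do other shapes escape it (Sections V and VI)?

We study the dynamics
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{d-1}=x_d,\quad \dot x_d=u,\qquad u\in[\nu-\mu,\nu+\mu],\tag{1}$$
with $\mu>0$ and a single initial state. Put $\xi(s):=(s^{d-1}/(d-1)!,\dots,s,1)^\top$. The reach set at time $t>0$ is
$$\mathcal R=\bar x+\mu\Big\{\int_0^t\xi(s)v(s)\,\mathrm ds\ \Big|\ v\text{ measurable},\ |v|\le1\Big\},\tag{2}$$
where $\bar x$ is the state reached with $u\equiv\nu$. The *inflation factor* of a set $\mathcal K\supseteq\mathcal R$ is
$$\lambda(\mathcal K):=\inf\{\lambda\ge1\mid \mathcal K\subseteq \bar x+\lambda(\mathcal R-\bar x)\}.\tag{3}$$
The dilated set in (3) is the reach set with $\mu$ replaced by $\lambda\mu$. Thus $\lambda(\mathcal K)$ is the largest factor by which $\mathcal K$ overstates the input range. It does not depend on the state coordinates. It also controls both scores in [1], since
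$$\mathrm{vol}\,\mathcal K\le\lambda(\mathcal K)^d\,\mathrm{vol}\,\mathcal R,\qquad \mathrm{diam}\,\mathcal K\le\lambda(\mathcal K)\,\mathrm{diam}\,\mathcal R.$$

Let $\lambda_{\rm poly}(d,N)$ be the infimum of (3) over intersections of at most $N$ halfspaces. Define $\lambda_{\rm ell}(d,N)$ likewise for ellipsoids with arbitrary centers. Our main result is
$$\lambda_{\rm poly}(d,N)\sim\sqrt{\frac{2\log d}{\log\log N}}\tag{4}$$
as $d\to\infty$ with $N\ge C_0d$ and $\log\log N=o(\log d)$. In particular, polynomially many facets never give a bounded factor, and $d^{100}$ facets are asymptotically no better than $C_0d$.

General convexity does not predict (4). For arbitrary symmetric bodies and polynomially many facets, the guarantees are $\sqrt d$ up to logarithmic factors [4], and the ball shows that this is necessary [5]. The zonoid property established in [1] does not decide the matter, since the ball and the cube are both zonoids. The recent limits for reachability in [6] concern random samples rather than the size of a representation.

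The closest earlier work is in harmonic analysis. Bessonov [7] identified, up to absolute constants, the duals of $L^1$ spaces of trigonometric polynomials with discrete spaces of bounded mean oscillation (BMO). Gordon and Reisner [8] estimated factorization constants of such polynomial spaces. In that setting, a $\sqrt{\log d}$ obstruction for parallelotopes follows classically from Paley's inequality, but the argument uses that there are exactly $d$ pairs of facets. To our knowledge, the dependence on $N$ in (4) is new. So is the sharp constant, which an equivalence of norms up to unspecified constants cannot supply.

Section II lists the tools we quote. Section III compares the reach set with a ball of Hankel matrices. Sections IV and V treat polytopes and ellipsoids, Section VI returns to benchmarking, and Section VII concludes. The Appendix contains the proofs.

## II. Preliminaries

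Logarithms are natural unless marked. We write $\asymp$ for equality up to absolute positive factors.

*1) Trigonometric polynomials.* Integrals, convolutions and $L^p$ norms on the circle use the measure $\mathrm d\theta/2\pi$. The *spectrum* of $g$ is the set of $j$ with $\hat g(j)\ne0$. If the spectrum lies in $[-n,n]$, Bernstein's inequality gives $\|g'\|_p\le n\|g\|_p$ for $p=1,\infty$ [9]. Let $\theta_l:=2\pi l/M$. Comparing $g$ with its value at the nearest $\theta_l$ gives
$$\Big|\frac1M\sum_{l=1}^M|g(\theta_l)|-\|g\|_1\Big|\le\frac{2\pi n}{M}\|g\|_1,\tag{5}$$
$$\|g\|_\infty\le2\max_l|g(\theta_l)|\qquad\text{if }M\ge7n.\tag{6}$$

*2) Kernels.* The Fejér kernel $F_n$ has coefficients $(1-|j|/n)_+$. It is nonnegative with integral one, and $F_n(\theta)\le\pi^2/(n\theta^2)$ on $[-\pi,\pi]$. Hence
$$\int_{\rho\le|\theta|\le\pi}F_n\le\frac{\pi}{n\rho}.\tag{7}$$
For $1\le a<b$, put $T_{a,b}:=(bF_b-aF_a)/(b-a)$. Its coefficients are one for $|j|\le a$, zero for $|j|\ge b$, and linear in between. Also $\|T_{a,b}\|_1\le(b+a)/(b-a)$.

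*3) Hankel matrices.* For a finitely supported real sequence $x=(x_j)_{j\ge0}$, let $H(x):=(x_{i+k})_{i,k\ge0}$, with operator norm $\|H(x)\|$. For a trigonometric polynomial $g$ with nonnegative spectrum, put
$$\langle x,g\rangle:=\mathrm{Re}\sum_jx_j\hat g(j).$$
We identify a finitely supported real vector $a$ with the function $\sum_ka_ke^{\mathrm ik\theta}$. Then
$$a^\top H(x)b=\langle x,ab\rangle,\qquad\|ab\|_1\le\|a\|_2\|b\|_2.\tag{8}$$

Nehari's theorem states that $\|H(x)\|$ is the least $\|v\|_\infty$ among functions with $\hat v(j)=x_j$ for all $j\ge0$. Combined with Fefferman's description of BMO, it gives
$$\|H(x)\|\asymp\sup_I\ \mathrm{osc}_I\Big(\sum_jx_je^{\mathrm i(j+1)\theta}\Big).\tag{9}$$
Here $I$ runs over arcs, and $\mathrm{osc}_I(f)$ is the root mean square deviation of $f$ from its mean on $I$. See [10, Ch. 1]. We use (9) only for ellipsoids.

*4) Nets and random signs.* Let $0<\eta<1$. The unit ball of a real normed space of dimension $k$ contains a set of at most $(3/\eta)^k$ points whose convex hull contains $1-\eta$ times the ball. Also, if $c$ has independent uniform $\pm1$ entries, then for any vectors $z_1,\dots,z_N$,
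$$\mathbb E\max_{i\le N}z_i^\top c\le\sqrt{2\log N}\,\max_i\|z_i\|_2.\tag{10}$$
These are the usual volume and exponential moment estimates; see [11].

## III. The Reach Set and Hankel Matrices

From now on, coordinates are indexed by $j=0,\dots,d-1$, and vectors are padded with zeros. For a bounded real function $u$ on the circle, define
$$X(u)_j:=\frac\pi2\int u(\theta)\sin((d-j)\theta),\qquad \mathcal Z:=\{X(u)\mid\|u\|_\infty\le1\}.\tag{11}$$
Only the odd part of $u$ affects $X(u)$. Let $\|\cdot\|_{\mathcal Z}$ be the norm with unit ball $\mathcal Z$. Note that small $j$ corresponds to the highest frequencies.

**Proposition 1.** *An invertible linear map sends $\mathcal R-\bar x$ onto $\mathcal Z$. Moreover, for $x\in\mathbb R^d$:*

*(i) if $g$ has spectrum in $[0,n]$ with $n<d$, then $\langle x,g\rangle\le(1+2n/d)\|g\|_1\|x\|_{\mathcal Z}$;*

*(ii) if $x_j=0$ for all $j\ge2d/3$, then $\|x\|_{\mathcal Z}\le\|H(x)\|$.*

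We may therefore work with $\mathcal Z$, and the optimal factors do not depend on $t$, $\mu$, $\nu$ or the initial state. On vectors supported in the first $o(d)$ coordinates, (i), (ii) and (8) show that $\|x\|_{\mathcal Z}$ and $\|H(x)\|$ agree up to a factor $1+o(1)$. This precision is what permits a sharp constant. Part (ii) uses a form of the exponential transform from the Markov moment problem [12].

The other coordinates will cost only an additive constant. For $d\ge3$, set $p:=\lfloor d/3\rfloor$ and
$$\tilde x_j:=\hat T_{p,2p}(j)\,x_j,\qquad u_x(\theta):=\frac4\pi\sum_{j=0}^{d-1}(x_j-\tilde x_j)\sin((d-j)\theta).$$

**Proposition 2.** *For $d\ge3$, every $x\in\mathbb R^d$, and every trigonometric polynomial $g$ with nonnegative spectrum,*
$$\|x\|_{\mathcal Z}\le\|H(\tilde x)\|+\|u_x\|_\infty,\qquad \|u_x\|_\infty\le7\|x\|_{\mathcal Z},\qquad\langle\tilde x,g\rangle\le7\|g\|_1\|x\|_{\mathcal Z}.$$

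Next we bound a Hankel norm by testing one band of indices at a time.

**Proposition 3.** *Let $0=n_0<n_1<\dots<n_q$ be integers, and let $x$ be supported in $[0,n_q)$. Let $\beta_j$ be the supremum of $\langle x,g\rangle$ over all $g$ with $\|g\|_1\le1$ and spectrum in $[n_{j-1},2n_j-2]$. Then*
$$\|H(x)\|\le\max_j\beta_j+\Big(2\sum_{j=1}^q\beta_j^2\Big)^{1/2}.$$

This is the source of the constant $\sqrt2$ in (4). The same constant occurs for lacunary sequences in Fournier's work on Paley's inequality [13].

## IV. Polytopes

### A. Lower Bound

Define
$$\varphi_0:=1,\qquad\varphi_q:=\tfrac12\Big(\varphi_{q-1}+\sqrt{\varphi_{q-1}^2+4}\Big).\tag{12}$$
Then $\varphi_1=1.618\ldots$ is the golden ratio, $\varphi_2=2.095\ldots$, and $\varphi_3=2.495\ldots$. Since $\varphi_q-\varphi_{q-1}=1/\varphi_q\le1$, the quantity $(\varphi_q+\frac12)^2$ grows by at least $2$ at each step. Hence $\varphi_q\ge\sqrt{2q}-\frac12$.

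**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon\in(0,1)$ such that, for the single input reach set (2) and all integers $d,q\ge1$,*
$$2\le N\le\exp(c_\varepsilon d^{1/q})\quad\Longrightarrow\quad\lambda_{\rm poly}(d,N)\ge(1-\varepsilon)\varphi_q.$$

The proof builds a random state from a constant term and $q$ widely separated frequency bands. Each band carries a wave modulated by random signs. For every choice of signs, the state has norm at least about $\varphi_q$. A facet can detect this only if it matches many of the signs. With too few facets, some choice of signs escapes all of them.

### B. A Matching Construction

A test function with spectrum in $[a,b]$ can be cut into pieces that each have about $b/a$ degrees of freedom, with almost no increase in total $L^1$ norm. This gives a small family of tests for each band.

**Proposition 4.** *For each $\varepsilon\in(0,1]$ there is $A_\varepsilon$ with the following property. For all integers $1\le a\le b$, there is a set $G$ of at most $b\exp(A_\varepsilon b/a)$ trigonometric polynomials such that:*

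- *each member of $G$ has spectrum in $[0,2b]$ and $L^1$ norm at most one;*
- *every $g$ with spectrum in $[a,b]$ and $\|g\|_1\le1$ lies in $(1+\varepsilon)\,\mathrm{conv}\,G$.*

A budget of $N$ facets thus pays for bands with $b/a$ close to $\log N$. About $\log d/\log\log N$ such bands cover the coordinates, and Proposition 3 combines them.

**Theorem 2.** *There is an absolute integer $C_0\ge32$, and for each $\varepsilon\in(0,1)$ a constant $C_\varepsilon$, such that for the single input reach set (2), all $d\ge1$ and all $N\ge C_0d$,*
$$(1-\varepsilon)\sqrt{\frac{2\log d}{\log\log N}}-C_\varepsilon\ \le\ \lambda_{\rm poly}(d,N)\ \le\ (1+\varepsilon)\sqrt{\frac{2\log d}{\log\log N}}+C_\varepsilon.\tag{13}$$

**Remark 1.** The upper bound needs some restriction on $N$. A simplex $S$ with $\mathcal Z\subseteq S\subseteq\lambda\mathcal Z$ satisfies $S\subseteq-\lambda S$, which forces $\lambda\ge d$.

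### C. Scaling Laws

Formula (4) is immediate from (13). One can also fix the accuracy and ask for its cost. Let $N(d,\lambda)$ be the least number of facets of a polytope containing (2) with inflation factor at most $\lambda$.

**Corollary 3.** *(i) For fixed $1<\lambda<(1+\sqrt5)/2$, we have $N(d,\lambda)=e^{\Theta(d)}$.*

*(ii) For each $\varepsilon\in(0,1)$ there is $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$ and all sufficiently large $d$,*
$$\exp\big(d^{(2-\varepsilon)/\lambda^2}\big)\le N(d,\lambda)\le\exp\big(d^{(2+\varepsilon)/\lambda^2}\big).$$

## V. Ellipsoids

A quadratic constraint can measure the energy of a signal without knowing its signs. The obstruction behind Theorem 1 then disappears.

**Theorem 4.** *For the single input reach set (2) and all $d,N\ge1$,*
$$\lambda_{\rm ell}(d,N)\asymp\max\{1,\sqrt{d/N}\}.$$

Thus $d$ ellipsoids give a factor that is bounded independently of the dimension. By Theorem 1, matching that factor with halfspaces takes at least $\exp(d^{\alpha})$ of them for large $d$, where $\alpha>0$ is absolute.

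## VI. Consequences for Benchmarking

The ellipsoidal experiments in [1] intersect $20$ ellipsoids obtained from random directions. By Theorem 4, any fixed number of ellipsoids loses a factor of order at least $\sqrt d$, however the directions are chosen.

The diameter score cannot detect the losses found here. By the diameter formula of [1], the coordinate bounding box of $\mathcal R$ already has the exact diameter, and it has only $2d$ facets.

For zonotopes, classical sampling gives a bounded factor. The support function of $\mathcal Z$ is a multiple of the $L^1$ norm of a sine polynomial of degree at most $d$. So (5), with $M=19d$, yields a zonotope with $19d$ generators and factor at most $2$. The table compares the three representations.

| Representation | Size | Best inflation factor as $d\to\infty$ |
|---|---|---|
| Halfspaces | $C_0d\le N\le d^k$, $k$ fixed | $\sim\sqrt{2\log d/\log\log d}$ |
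| Ellipsoids | $N\le d$ | $\asymp\sqrt{d/N}$ |
| Zonotope generators | $19d$ | $\le2$ |

The results also extend beyond one integrator chain.

**Corollary 5.** *(i) Consider a fixed number $m$ of integrator chains with $d$ states in total, a single initial state, and inputs in a full-dimensional box. The best factor with $N$ facets obeys (4) whenever $N\ge C_0md$ and $\log\log N=o(\log d)$.*

*(ii) Fix $N>d$ and a controllable single input system $\dot x=Ax+bu$ in $\mathbb R^d$, with a single initial state and input range as in (1). As $t\downarrow0$, its best factors with $N$ halfspaces and with $N$ ellipsoids tend to $\lambda_{\rm poly}(d,N)$ and $\lambda_{\rm ell}(d,N)$, respectively.*

Part (ii) rests on the known convergence of the shape of reach sets at short times [14].

## VII. Epilogue

*Recap.* For the single input integrator started from a point, we found the best inflation factor of a polytope with $N$ facets, with its sharp constant, when $N\ge C_0d$ and $\log\log N=o(\log d)$. For intersections of ellipsoids we found the optimal order for all $d$ and $N$.

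*What Next.* The constants $C_0$, $C_\varepsilon$ and $c_\varepsilon$ are not optimized, and (4) grows slowly. The results therefore do not predict numerical values in small dimensions. We do not claim that the thresholds $\varphi_q$ are exact for fixed $q$. It also remains to decide whether the particular ellipsoids generated by the toolbox [3] attain the order in Theorem 4.

## Appendix

### A. Proof of Proposition 1

Substitute $s=t(1-\cos\theta)/2$, $\theta\in[0,\pi]$, in (2). The components of $\xi(s)\,\mathrm ds/\mathrm d\theta$ form a basis of $\{P(\cos\theta)\sin\theta\mid\deg P<d\}$. So do $\sin\theta,\dots,\sin d\theta$. Extending controls as odd functions gives the required linear map.

(i) Replacing $g$ by $(g(\theta)+\overline{g(-\theta)})/2$ preserves $\langle x,g\rangle$ and does not increase $\|g\|_1$. So assume that $g$ has real coefficients. For $\|u\|_\infty\le1$,
$$\langle X(u),g\rangle=\frac\pi2\int u\,\mathrm{Im}(e^{\mathrm id\theta}\bar g)\le\frac\pi2\int|\mathrm{Im}(e^{\mathrm id\theta}\bar g)|.$$
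Translate $\theta$ by $\alpha/d$. Bernstein's inequality gives $\|g(\cdot+\alpha/d)-g\|_1\le|\alpha|(n/d)\|g\|_1$. The right side above is therefore at most
$$\frac\pi2\int|\mathrm{Im}(e^{\mathrm i\alpha}e^{\mathrm id\theta}\bar g)|+\frac{\pi|\alpha|n}{2d}\|g\|_1.$$
Average over $\alpha\in[-\pi/2,\pi/2]$. The first term becomes $\|g\|_1$, and the second becomes $(\pi^2n/8d)\|g\|_1$. This proves (i).

(ii) By homogeneity, it suffices to show that $\|H(x)\|<1$ implies $x\in\mathcal Z$. Nehari's theorem gives $v$ with $\|v\|_\infty<1$ and $\hat v(j)=x_j$ for $j\ge0$. Put $w:=e^{\mathrm id\theta}\bar v$. Then $\hat w(k)=x_{d-k}$ for all $k\le d$, so the spectrum of $w$ lies in $(d/3,\infty)$. Define
$$u:=\frac2\pi\arg\frac{1+w}{1-w}=\frac4\pi\,\mathrm{Im}\Big(w+\frac{w^3}3+\frac{w^5}5+\cdots\Big).$$
The series converges in $L^\infty$. Since $(1+w)/(1-w)$ has positive real part, $|u|\le1$. The powers $w^3,w^5,\dots$ have spectrum in $(d,\infty)$ and do not affect $X(u)$. Hence $X(u)=x$. ∎

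### B. Proof of Proposition 2

We have $X(u_x)=x-\tilde x$, and $\tilde x_j=0$ for $j\ge2d/3$. Proposition 1(ii) gives the first inequality.

For $0\le j<d$ we have $1-\hat T_{p,2p}(j)=\hat T_{d-2p,d-p}(d-j)$. So $u_x=T_{d-2p,d-p}*u$ for every odd $u$ with $X(u)=x$. Since $d\le5p$, this kernel has $L^1$ norm at most $(2d-3p)/p\le7$. This gives the second inequality.

Finally, $\langle\tilde x,g\rangle=\langle x,T_{p,2p}*g\rangle$. The convolution has spectrum in $[0,2d/3]$ and norm at most $3\|g\|_1$. Proposition 1(i) gives the third inequality. ∎

### C. Proof of Proposition 3

Put $B:=\max_j\beta_j$ and $s_j:=(2\sum_{i\le j}\beta_i^2)^{1/2}$. Let $\rho_j$ be the norm of the leading $n_j\times n_j$ block of $H(x)$. By (8), the submatrix with rows in $[n_{j-1},n_j)$ and columns in $[0,n_j)$ has norm at most $\beta_j$. In particular, $\rho_1\le B$.

Suppose $\rho_{j-1}\le B+s_{j-1}$. The norm of a block matrix is at most that of the matrix of its block norms, so
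$$\rho_j\le\left\|\begin{pmatrix}B+s_{j-1}&\beta_j\\ \beta_j&B\end{pmatrix}\right\|\le B+\sqrt{s_{j-1}^2+2\beta_j^2}=B+s_j.$$
The second step subtracts $B$ times the identity and uses the Frobenius norm. Since $\rho_q=\|H(x)\|$, induction finishes the proof. ∎

### D. Proof of Theorem 1

*Step 1: a family of states.* Choose $\eta\in(0,1/4)$ with $(1-2\eta)^{3/2}(1+\eta)^{-2}\ge1-\varepsilon$. Set
$$K:=\lceil\eta^{-2}\rceil,\quad\Lambda:=\lceil40K\eta^{-2}\log N\rceil,\quad M_j:=\Lambda^j,\quad w_j:=K\Lambda^j.$$
Then $\Lambda\ge10K$. Take $c_\varepsilon:=\eta^3/(1600K^2)$. The hypothesis on $N$ gives $(20K\Lambda/\eta)^q\le d$, and hence $20w_q\le\eta d$.

Let $c$ be a real array consisting of a scalar $c_0$ and vectors $c_j\in\mathbb R^{M_j}$, $1\le j\le q$. Divide $[0,\pi]$ into $M_j$ equal intervals. Let $s_j$ be the even step function whose values on them are the entries of $c_j$. Put
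$$f_0:=c_0,\qquad f_j:=e^{4\mathrm iw_j\theta}\,(F_{w_j}*s_j)\quad(1\le j\le q).$$
For $j\ge1$, the function $f_j$ has real coefficients and spectrum in $(3w_j,5w_j)$. It satisfies
$$\|f_j\|_\infty\le\|c\|_\infty,\qquad\|f_j\|_2^2\le\|c_j\|_2^2/M_j.$$
Let $x(c)\in\mathbb R^d$ be the coefficient vector of $f_0+\dots+f_q$. It depends linearly on $c$. Write $H_j:=H(\hat f_j)$, so that $H(x(c))=\sum_jH_j$.

*Step 2: an upper bound for all arrays.* We claim that
$$\|x(c)\|_{\mathcal Z}\le\|c\|_\infty+\delta\|c\|_2,\qquad\delta:=2\sqrt{5K/\Lambda}.\tag{14}$$
Use the index blocks $B_0:=[0,5w_0)$ and $B_j:=[5w_{j-1},5w_j)$. For $j\ge1$, a nonzero entry of $H_j$ has both indices below $5w_j$ and at least one in $B_j$. Thus
$$H_j=D_j+L_j+L_j^\top,$$
where $D_j$ is its $B_j\times B_j$ block and $L_j$ is its $B_j\times[0,5w_{j-1})$ block. Put $D_0:=H_0$.

The matrix $\sum_jD_j$ is block diagonal, and $\|D_j\|\le\|H_j\|\le\|f_j\|_\infty$. So its norm is at most $\|c\|_\infty$. The matrices $L_j$ occupy disjoint positions, and their Frobenius norms satisfy
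$$\|L_j\|_F^2\le5w_{j-1}\|f_j\|_2^2\le(5K/\Lambda)\|c_j\|_2^2.$$
Hence $\|H(x(c))\|\le\|c\|_\infty+\delta\|c\|_2$. Since $5w_q<2d/3$, Proposition 1(ii) gives (14).

*Step 3: a lower bound for sign arrays.* Suppose every entry of $c$ is $\pm1$, and put $\gamma:=(1-2\eta)^{3/2}$. We claim that
$$\|x(c)\|_{\mathcal Z}\ge\gamma\varphi_q/(1+\eta).\tag{15}$$

Let $E_j$ be the set of points at distance at least $\eta\pi/M_j$ from $(\pi/M_j)\mathbb Z$. It has measure $1-2\eta$. By (7), the mass of $F_{w_j}$ outside that distance from the origin is at most $1/(K\eta)\le\eta$. Thus $|f_j|\ge1-2\eta$ on $E_j$.

The indicator of $E_j$ has spectrum in $2M_j\mathbb Z$, and $5w_{j-1}\le2M_j$. For any unit vector $a$ supported in $[0,5w_{j-1})$, it follows that $\int_{E_j}|a|^2=1-2\eta$. Therefore $\|f_j\bar a\|_2\ge\gamma$.

Let $\rho_j:=\|H_0+\dots+H_j\|$. We show by induction that $\rho_j\ge\gamma\varphi_j$, starting from $\rho_0=1$. Take a real unit eigenvector $a$ of $H_0+\dots+H_{j-1}$ with eigenvalue $\pm\rho_{j-1}$. It is supported in $[0,5w_{j-1})$.

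Since $\Lambda\ge10$, the function $f_j\bar a$ has spectrum in $(5w_j/2,5w_j)$. Its coefficient vector is $b:=H_ja$, so $\|b\|_2\ge\gamma$. Comparing supports gives
$$a^\top b=0,\qquad b^\top H_jb=0,\qquad H_ib=0\quad(i<j).$$
In the orthonormal pair $a,\ b/\|b\|_2$, the compression of $H_0+\dots+H_j$ is therefore
$$\begin{pmatrix}\pm\rho_{j-1}&\|b\|_2\\ \|b\|_2&0\end{pmatrix}.$$
Its norm is at least $\frac12\big(\rho_{j-1}+(\rho_{j-1}^2+4\gamma^2)^{1/2}\big)\ge\gamma\varphi_j$, which completes the induction.

Now let $a$ be a unit eigenvector of $H(x(c))$ with eigenvalue $\pm\rho_q$. The function $g=\pm a^2$ has $L^1$ norm one and spectrum in $[0,10w_q]$. By (8) and Proposition 1(i), $\rho_q\le(1+\eta)\|x(c)\|_{\mathcal Z}$. This proves (15).

*Step 4: signs that escape every facet.* Let $\mathcal P\supseteq\mathcal Z$ be an intersection of at most $N$ halfspaces. The origin is interior to $\mathcal Z$, so we can write them as $y_i^\top x\le1$, where $y_i^\top x\le\|x\|_{\mathcal Z}$ for all $x$.

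The right side of (14) is the support function of the sum of the $\ell_1$ unit ball and the Euclidean ball of radius $\delta$. Hence there are vectors $z_i',z_i''$ such that, for all $c$,
$$y_i^\top x(c)=(z_i'+z_i'')^\top c,\qquad\|z_i'\|_1\le1,\quad\|z_i''\|_2\le\delta.$$
This is the $\ell_1+\ell_2$ splitting familiar from the study of random sign sums [15].

We have $\delta\sqrt{2\log N}\le\eta$. By (10), some sign array $c$ satisfies $y_i^\top x(c)\le1+\eta$ for every $i$. The point $x(c)/(1+\eta)$ lies in $\mathcal P$. By (15), its norm is at least $\gamma(1+\eta)^{-2}\varphi_q\ge(1-\varepsilon)\varphi_q$. ∎

### E. Proof of Proposition 4

Put $\eta:=\varepsilon/3$, so that $(1+\eta)/(1-\eta)\le1+\varepsilon$. Let $L:=\lceil60b/(\eta a)\rceil$.

If $L>b$, the polynomials with spectrum in $[a,b]$ form a real space of dimension at most $2L$. A net of at most $(3/\eta)^{2L}$ points in its unit ball proves the claim. So assume $L\le b$, and choose a multiple $M$ of $L$ with $2b<M\le3b$.

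*Step 1: a sampling formula.* With $n:=\lceil a/2\rceil$, define
$$V(\theta):=\Big(\frac1n\sum_{j=0}^{n-1}e^{\mathrm ij\theta}\Big)^2\ \sum_{j=0}^be^{\mathrm ij\theta}.$$
Its spectrum lies in $[0,2b]$, and $\hat V=1$ on $[a,b]$. The first factor has $L^1$ norm $1/n$. The second has modulus at most $\pi/|\theta|$ on $[-\pi,\pi]$. Thus
$$\int|\theta|\,|V(\theta)|\le2\pi/a.\tag{16}$$
Let $g$ have spectrum in $[a,b]$ and $\|g\|_1\le1$, and let $\theta_l:=2\pi l/M$. Since $M>2b$, comparing coefficients and using (5) gives
$$g=\frac1M\sum_{l=1}^Mg(\theta_l)V(\cdot-\theta_l),\qquad\frac1M\sum_{l=1}^M|g(\theta_l)|\le5.\tag{17}$$

*Step 2: cutting into pieces.* Divide the circle into $M$ equal cells centered at the $\theta_l$. Group them into arcs of $L$ consecutive cells, choosing one of the $L$ offsets uniformly at random. For each resulting arc $I$, let $g_I$ be the part of the first sum in (17) with $\theta_l\in I$. Then $g=\sum_Ig_I$.

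Put $W:=\sum_I\int_{I^c}|g_I|$. On $I$ we have $|g_I|\le|g|+\sum_{J\ne I}|g_J|$. Integrating and summing gives
$$\sum_I\|g_I\|_1\le1+2W.$$

A point at distance $\tau$ from $\theta_l$ is separated from it by at most $\lfloor M\tau/2\pi+1/2\rfloor\le M\tau/\pi$ cell endpoints. Each endpoint is a cut with probability $1/L$. By (16) and (17),
$$\mathbb EW\le5\cdot\frac{M}{\pi L}\cdot\frac{2\pi}a\le\frac{30b}{La}\le\frac\eta2.$$
For some offset, therefore, $\sum_I\|g_I\|_1\le1+\eta$.

*Step 3: nets.* Over all offsets there are $M$ arcs. For each arc $I$, the complex span of $\{V(\cdot-\theta_l)\mid\theta_l\in I\}$ has real dimension at most $2L$. It contains $g_I$ and does not depend on $g$.

Choose a net in the $L^1$ unit ball of each span, as in Section II, and let $G$ be the union of these nets. Step 2 shows that $g\in\frac{1+\eta}{1-\eta}\,\mathrm{conv}\,G$. Finally, $|G|\le3b(3/\eta)^{2L}\le b\exp(A_\varepsilon b/a)$ for a suitable $A_\varepsilon$. ∎

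### F. Proof of Theorem 2

Take $C_0:=\lceil16e^{4A_1}\rceil+32$, with $A_1$ from Proposition 4. Write $\ell:=\log\log N$ and $\kappa:=(\log d)/\ell$.

We may assume $d\ge d_0(\varepsilon)$. For smaller $d$, the number $\kappa$ is bounded, and one circumscribed parallelotope per dimension bounds $\lambda_{\rm poly}$. Both bounds can be absorbed in $C_\varepsilon$. Since $N\ge d$, we may also assume that $\ell$ is as large as we need. It suffices to prove (13) with $1\pm O(\varepsilon)$ in place of $1\pm\varepsilon$.

*Step 1: lower bound.* Put $q:=\lfloor\log d/(\ell+\log(1/c_\varepsilon))\rfloor$. Theorem 1 gives
$$\lambda_{\rm poly}(d,N)\ge(1-\varepsilon)\big(\sqrt{2q}-\tfrac12\big),$$
and this is trivially true if $q=0$. For large $\ell$ we have $q\ge(1-\varepsilon)\kappa-1$. The lower bound follows.

*Step 2: the bands.* Set
$$\Lambda:=\lfloor\ell^{-2}\log N\rfloor,\qquad\delta:=2A_\varepsilon/\ell^2,\qquad n_*:=\lfloor\varepsilon d^{1-\delta}/16\rfloor.$$
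For large $d$ we have $\Lambda\ge2$, $\delta\le1/2$, $n_*\ge2$ and $4n_*\le p$.

Let $n_0:=0$ and $n_1:=1$. Put $n_j:=\min\{\Lambda n_{j-1},n_*\}$ until $n_*$ is reached. Call these bands, including $j=1$, *wide*. Then double $n_j$ until it is at least $d$, and call the new bands *octaves*. Their numbers satisfy
$$q_{\rm w}\le2+\frac{\log d}{\log\Lambda},\qquad q_{\rm o}\le1+\log_2\frac{32}\varepsilon+\delta\log_2d.$$

*Step 3: the polytope.* For $j\ge2$, obtain $G_j$ from Proposition 4 with $a=n_{j-1}$ and $b=2n_j$. Use accuracy $\varepsilon$ for wide bands and accuracy $1$ for octaves. Consider these linear functionals of $x$:

- $\pm x_0$;
- $\langle\tilde x,g\rangle$ for $g\in G_j$, $j\ge2$;
- $\pm u_x(2\pi l/(7d))$ for $1\le l\le7d$.

For each functional $\psi$, impose $\psi(x)\le\max_{\mathcal Z}\psi$. This defines a polyhedron $\mathcal P\supseteq\mathcal Z$.

The sum of $n_j$ over wide bands is at most $3n_*$, and $e^{2A_\varepsilon\Lambda}\le N^\delta$. Their sets $G_j$ contribute at most
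$$6n_*N^\delta\le\tfrac38d^{1-\delta}N^\delta\le\tfrac38N$$
inequalities. The sum of $n_j$ over octaves is below $4d$. All remaining inequalities therefore number at most $(8e^{4A_1}+16)d\le N/2$. So $\mathcal P$ uses at most $N$ halfspaces.

*Step 4: its inflation factor.* Let $x\in\mathcal P$, and let $\beta_j$ be the numbers in Proposition 3 for $\tilde x$. By Proposition 1(i), $\beta_1=|x_0|\le1$.

For a wide band $j\ge2$, each $g\in G_j$ has spectrum in $[0,4n_*]\subseteq[0,p]$. There $\langle\tilde x,g\rangle=\langle x,g\rangle$. By Proposition 1(i), this functional is at most $1+\varepsilon$ on $\mathcal Z$, and hence on $\mathcal P$. Proposition 4 then gives $\beta_j\le(1+\varepsilon)^2$.

For an octave, Propositions 2 and 4 give $\beta_j\le14$. Proposition 2 and (6) give $\|u_x\|_\infty\le14$. Combining Propositions 2 and 3,
$$\|x\|_{\mathcal Z}\le28+\sqrt2\,\big((1+\varepsilon)^4q_{\rm w}+196\,q_{\rm o}\big)^{1/2}.$$
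As $\ell\to\infty$, we have $(\log\Lambda)/\ell\to1$ and $\delta\log d=2A_\varepsilon\kappa/\ell$. For large $d$, the right side is thus at most $(1+\varepsilon)^3\sqrt{2\kappa}+C_\varepsilon$. ∎

### G. Proof of Corollary 3

For (i), Theorem 1 with $q=1$ and $(1-\varepsilon)\varphi_1>\lambda$ gives the lower bound. For the upper bound, take a net in the polar of $\mathcal Z$ with $1-\eta=1/\lambda$. It gives a polytope with at most $(3/\eta)^d$ facets and factor at most $\lambda$.

For (ii), take $N=\lfloor\exp(d^{(2\pm\varepsilon)/\lambda^2})\rfloor$. For large $d$ this exceeds $C_0d$, and the square root in (13) tends to $\lambda\sqrt{2/(2\pm\varepsilon)}$. Apply (13) with accuracy $\varepsilon/10$. If $\lambda$ is large in terms of $\varepsilon$, the optimal factor is eventually below $\lambda$ for the plus sign and above $\lambda$ for the minus sign. ∎

### H. Proof of Theorem 4

We may assume $d\ge8$, since smaller dimensions affect only the constants.

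*Step 1: lower bound.* Divide $[0,\pi]$ into $L:=\lfloor d/8\rfloor$ equal intervals $I_i$. Put $u_i:=\mathbf 1_{I_i}-\mathbf 1_{-I_i}$ and $v_i:=X(u_i)$. Every signed sum of the $v_i$ lies in $\mathcal Z$.

If $u$ is odd and $X(u)=v_i$, then $F_d*u=F_d*u_i$. By (7), this convolution is at least $1/2$ at the midpoint of $I_i$. Hence $\|v_i\|_{\mathcal Z}\ge1/2$.

An ellipsoid containing $\mathcal Z$ has the form $\{Q(x)+y^\top x\le1\}$, with $Q$ a positive definite quadratic form. Averaging over signed sums gives $\sum_iQ(v_i)\le1$. Choosing the signs of $y^\top v_i$ gives $\sum_i|y^\top v_i|\le1$.

Given $N$ such ellipsoids, some index $i$ therefore satisfies $Q(v_i)+|y^\top v_i|\le2N/L$ for all of them. If $\tau:=\sqrt{L/(2N)}\ge1$, then $\tau v_i$ lies in their intersection. In all cases, $\lambda_{\rm ell}(d,N)\ge\max\{1,\tau/2\}$.

*Step 2: $O(d)$ quadratic forms.* Put $f:=\sum_j\tilde x_je^{\mathrm i(j+1)\theta}$. For each $k\ge1$ with $2^k\le d$, divide the circle into $2^k$ equal arcs. Let $\mathcal J$ consist of all unions of two adjacent arcs from one such division. Consider these $O(d)$ positive semidefinite quadratic forms in $x$:
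$$\mathrm{osc}_J(f)^2\quad(J\in\mathcal J),\qquad d^{-2}|f'(\theta_l)|^2,\qquad u_x(\theta_l)^2,$$
where $\theta_l=2\pi l/(7d)$ and $1\le l\le7d$.

Each is bounded on $\mathcal Z$ by an absolute constant. Indeed, Proposition 2 and (8) give $\|H(\tilde x)\|\le7$ and $\|u_x\|_\infty\le7$ there. Now (9) bounds the oscillations. With $a=(e^{\mathrm ik\theta})_{0\le k<d}$, we also have $|f'(\theta)|=|a^\top H(\tilde x)a|\le7d$.

Conversely, suppose all these forms are at most one at $x$. By (6), $\|f'\|_\infty\le2d$ and $\|u_x\|_\infty\le2$. Arcs shorter than $2\pi/d$ have oscillation at most $4\pi$. Any other arc lies in a member of $\mathcal J$ at most four times as long, so its oscillation is at most $2$. By (9) and Proposition 2, $\|x\|_{\mathcal Z}$ is bounded by an absolute constant.

After rescaling, we have $R=O(d)$ forms $Q_i$, each at most one on $\mathcal Z$, with $\|x\|_{\mathcal Z}^2\le C\max_iQ_i(x)$ for an absolute $C$.

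*Step 3: grouping.* Split the forms into at most $N$ groups of size at most $\lceil R/N\rceil$. Fix a positive definite form $Q_0$ that is at most one on $\mathcal Z$. For a group with mean $\bar Q$, take the ellipsoid $\{\bar Q+Q_0\le2\}$, which contains $\mathcal Z$. On the intersection of these ellipsoids, every $Q_i$ is at most $2\lceil R/N\rceil$. Hence $\lambda_{\rm ell}(d,N)^2\le2C\lceil R/N\rceil$. ∎

### I. Proof of Corollary 5

(i) The reach set is the product of the reach sets of the chains [1]. Let their lengths be $r_1,\dots,r_m$, with maximum $r\in[d/m,d]$. Slicing a polytope through the center along the longest chain shows that its factor is at least $\lambda_{\rm poly}(r,N)$. Taking products of polytopes shows that the best factor is at most $\max_j\lambda_{\rm poly}(r_j,\lfloor N/m\rfloor)$. Apply (13) to both bounds.

(ii) In the basis $b,Ab,\dots,A^{d-1}b$, coordinate $k$ of $e^{sA}b$ is $s^k/k!+O(s^d)$, for $0\le k<d$. Divide coordinate $k$ of the centered reach set by $t^{k+1}$. As $t\downarrow0$, the result converges in Hausdorff distance to the centered integrator reach set at time one, with coordinates reversed.

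The limit has the origin in its interior. So the rescaled set lies between $1-o(1)$ and $1+o(1)$ times the limit. Both families of enclosures are closed under invertible affine maps, and the optimal factors therefore converge. ∎
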